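# Data Aggregation under a Risk Budget: The Optimal Misidentification Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who predicts the demand for $n$ items from $d$ features must decide which items share the coefficient of each feature. Cohen, Zhang, and Jiao (2022) bound the limiting probability that their algorithm decides wrongly by a quantity $p(\alpha)$, which is at least the significance level $\alpha$. We determine the smallest limiting probability available to any estimator whose worst-case risk asymptotically exceeds that of item-by-item estimation by at most $\kappa\ge0$. We consider regular generalized linear models with bounded features and known scale, with $n$ and $d$ fixed and the sample size growing. The optimum $p^*(q,\kappa)$ depends only on $\kappa$ and on the number $q$ of parameters that the true structure saves. One estimator attains it for all structures at once, and no estimator improves on it outside a null set. Even with no excess risk, the optimum is exponentially small:
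$$\log p^*(q,0)=-\tfrac{1-\log 2}{2}\,q-\sqrt{\tfrac38\,q\log q}+O(\sqrt q).$$
The optimal estimator is defined through a variational problem. For the Gaussian linear model, its risk guarantee holds at every sample size with a full-rank design. For that model we also give an explicit polynomial-time version, with a finite-sample recovery bound under a gap condition.

*Key words:* demand prediction, data aggregation, clustering, minimax estimation

## 1. Introduction

Retailers forecast the demand for many items at once, often with a short sales history for each. Some effects are common to all items, some are shared within clusters, and others are specific to one item. Pooling the right observations reduces variance, whereas pooling the wrong ones creates bias.

Cohen et al. (2022) introduced the Data Aggregation with Clustering (DAC) algorithm to learn this structure. Their main guarantee, Proposition 3, shows that DAC is consistent and concentrates exponentially. It also bounds the limiting probability of misidentifying the structure by $p(\alpha)$, the limiting probability that at least one of $(n-1)d$ level-$\alpha$ tests rejects a true hypothesis. Thus $p(\alpha)\ge\alpha$, however many items there are.

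Lowering $\alpha$ reduces this bound, but it also makes the algorithm merge coefficients that are close and unequal. Asymptotics at a fixed parameter do not register this cost. We therefore ask: *for a given worst-case risk, how reliably can the aggregation structure be identified?*

### 1.1. Contributions

**The optimal replacement for $p(\alpha)$.** Under Assumption 1 below, with $n$ and $d$ fixed, we prove matching upper and lower bounds on the limiting misidentification probability for every risk budget (Proposition 1). The upper bound holds at every parameter, and the lower bound holds at almost every parameter of each structure. The optimum is the same as in a Gaussian problem with a single candidate structure, so searching over all structures has no asymptotic cost. Our estimator retains consistency and exponential concentration, and it does not need the numbers of clusters.

**A two-term expansion.** The optimum is a chi-square tail probability, and we find the first two terms of its threshold (Proposition 2). With a zero budget, the optimum decays exponentially in the number of parameters saved. The limiting excess risk over the oracle that knows the structure does too.

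**An explicit finite-sample version.** For the Gaussian linear model with a full-rank design, we give a polynomial-time estimator that meets the budget at every parameter. Its threshold is optimal to first order, and its recovery bound is nonasymptotic under a gap condition (Proposition 3).

### 1.2. Related Literature

This paper draws on three streams of work.

**Learning shared coefficients.** Ke et al. (2015), Ke et al. (2016), and Wang and Su (2021) recover groups of equal coefficients with probability tending to one under gap conditions. Tang and Song (2016) fuse coefficients feature by feature. Li and Li (2026) obtain minimax rates for feature-specific sharing and an exact pooling result. Duan and Wang (2023) and Kim (2026) match separate estimation up to constant or logarithmic factors when the tasks are unrelated. These results do not give the best identification probability at a prescribed worst-case risk.

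**The cost of model selection.** Yang (2005) and Leeb and Pötscher (2008) show that, in fixed dimension, consistent selection forces the scaled worst-case risk to diverge. We determine the whole trade-off of which this is an endpoint. The upper bound on our threshold is a quantitative form of their argument. Hodges and Lehmann (1952) and Bickel (1984) optimize risk, rather than selection error, under a worst-case constraint.

**Minimax shrinkage.** For one given subspace of codimension $q\ge3$, positive-part rules pool exactly and remain minimax with chi-square thresholds up to $2(q-2)$ (Baranchik 1970; see also Sclove et al. 1972). George (1986) and Bhagwat et al. (2026) construct minimax estimators that average over several targets. Zhou and Hwang (2005) and Maruyama (2014) construct minimax estimators that set some coordinates to zero. These are the closest antecedents of our estimator. To our knowledge, they do not determine the optimal selection error, and Proposition 2 shows that the threshold $2(q-2)$ is suboptimal for large $q$.

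**Structure of the paper.** Section 2 presents the model. Section 3 gives the algorithm and the main result. Section 4 evaluates the optimum and treats finite samples, and Section 5 concludes. All proofs are in the appendices.

## 2. Model

There are $n\ge2$ items, $d$ features, and $m$ observations per item. Given $X_{i,j}$, the demand $Y_{i,j}$ has density
$$\exp\{[Y_{i,j}X_{i,j}'\beta_i-H(X_{i,j}'\beta_i)]/\phi\}$$
with respect to a fixed measure, where the scale $\phi$ is known. We write $N=nd$ and $\beta=(\beta_{i,l})\in\mathbb R^N$.

**Assumption 1.** The observations are independent. For each item, the feature vectors are i.i.d. and bounded, with a nonsingular second-moment matrix. The cumulant function $H$ is finite on $\mathbb R$, with $H''>0$. The parameter lies in $\Theta=(-\bar\beta,\bar\beta)^N$.

This covers Gaussian, logistic, and Poisson demand.

**Structures.** A structure $S$ specifies one partition of the items for each feature. A feature is at the aggregate level if its partition has one block, at the individual level if it has $n$ blocks, and at the cluster level otherwise. A pair $e=(i,i',l)$ is *tied* by $S$ if $i$ and $i'$ share a block for feature $l$.

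Let $V_S$ be the subspace on which all tied coefficients are equal, and let $q(S)=N-\dim V_S$. Let $S(\beta)$ be the structure formed by the equalities in $\beta$. Note that $q(S)\ge n/2$ as soon as the partition of one feature has no singleton.

An estimator $\hat\beta$ *misidentifies* the structure if $S(\hat\beta)\ne S(\beta)$. As with DAC, the reported structure is the one used for prediction.

**Risk budget.** Let $\hat b$ be the decentralized maximum likelihood estimator over $[-\bar\beta-1,\bar\beta+1]^N$. In the Gaussian linear model, we use unconstrained least squares. Let $A$ be the block-diagonal observed information, with blocks $\phi^{-1}\sum_jH''(X_{i,j}'\hat b_i)X_{i,j}X_{i,j}'$. The risk of an estimator is
$$R_m(\hat\beta,\beta)=\mathbb E_\beta\big[(\hat\beta-\beta)'A(\hat\beta-\beta)\big].$$
In the linear model, this is the total in-sample squared error of the fitted means, divided by the noise variance. The limiting risk is $N$ for $\hat b$ and $N-q(S(\beta))$ for the oracle. We call a sequence of estimators *$\kappa$-safe* if
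$$\limsup_{m\to\infty}\ \sup_{\beta\in\Theta}R_m(\hat\beta,\beta)\le N+\kappa .$$

**A benchmark with one candidate.** Let $x\sim\mathcal N(\theta,I_q)$, and define
$$p^*(q,\kappa)=\inf\Big\{\mathbb P_0[\delta\ne0]:\ \sup_\theta\mathbb E_\theta|\delta-\theta|^2\le q+\kappa\Big\},\tag{1}$$
where $\delta$ ranges over randomized estimators. We set $p^*(0,\kappa)=0$.

A *monotone rule* has the form $\delta(x)=\rho(|x|)x/|x|$, with $\rho\ge0$ nondecreasing and $\rho(0)=0$. Its *threshold* is $\sup\{r^2:\rho(r)=0\}$. Lemma 1 in Appendix B shows that a monotone rule attains (1). Writing $T^*(q,\kappa)$ for its threshold and $\bar F_q(T)=\mathbb P[\chi^2_q>T]$, we have
$$p^*(q,\kappa)=\bar F_q\big(T^*(q,\kappa)\big)>0\qquad(q\ge1).$$

## 3. Safe Data Aggregation

Our algorithm proposes a structure through pairwise tests and applies a monotone rule to the residual from that structure. When the proposal is ambiguous, it moves continuously to a fallback estimator.

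We work with $x=A^{1/2}\hat b$ and $\theta=A^{1/2}\beta$. Let $P_S$ be the orthogonal projection onto $A^{1/2}V_S$, and let $r_S(x)=|x-P_Sx|$. For a pair $e=(i,i',l)$, let $t_e(x)$ be the distance from $x$ to the hyperplane $A^{1/2}\{b:b_{i,l}=b_{i',l}\}$. This is the absolute Wald statistic of the pair. Both $r_S$ and $t_e$ are 1-Lipschitz.

Given monotone rules $\rho_q$, define
$$\delta_S(x)=P_Sx+\rho_{q(S)}(r_S)\,\frac{x-P_Sx}{r_S},$$
where the second term is zero if $r_S=0$. The fallback follows the superharmonic construction of Stein (1981) and George (1986):
$$\delta_0(x)=x+\nabla\log h(x),\qquad h=\sum_{S:\,q(S)=3}(1+r_S^2)^{-1/4}.$$
If the sum is empty, we take $h\equiv1$.

**Algorithm 1 (Safe Data Aggregation, SDA).** The inputs are a critical value $\tau$, a family of eligible structures, monotone rules $\rho_q$, and angle functions $\vartheta_S:\mathbb R^N\to[0,\pi/2]$.

1. Compute $\hat b$ and $A$. If $A$ is singular, return $\hat b$.
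2. Find the pairs with $t_e(x)<\tau$. If they are exactly the ties of an eligible structure $S$, set $\vartheta=\vartheta_S(x)$. Otherwise, set $\vartheta=0$.
3. Return $\hat\beta=A^{-1/2}\delta(x)$, where $\delta=\sin^2\vartheta\cdot\delta_S+\cos^2\vartheta\cdot\delta_0$.

We can now state our main result.

**Proposition 1.** *Fix $n$, $d$, and $\kappa\ge0$, and let Assumption 1 hold.*

*(a) Let $\hat\beta$ be any $\kappa$-safe sequence of estimators. For every structure $S$ and Lebesgue-almost every $\beta\in V_S\cap\Theta$,*
$$\limsup_{m\to\infty}\mathbb P_\beta[\hat\beta\notin V_S]\ \ge\ p^*(q(S),\kappa).$$

*(b) The inputs of SDA can be chosen, depending on $m$ but not on $\beta$, so that SDA is $\kappa$-safe and the following holds. For every $\beta\in\Theta$, with $q=q(S(\beta))$,*
$$\limsup_{m\to\infty}\mathbb P_\beta[S(\hat\beta)\ne S(\beta)]\ \le\ p^*(q,\kappa),\tag{2}$$
$$\limsup_{m\to\infty}R_m(\hat\beta,\beta)\ \le\ N-q+36(q+\kappa)\,p^*(q,\kappa).\tag{3}$$
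*Moreover, there are constants $c,C>0$ such that $\mathbb P_\beta[|\hat\beta-\beta|>u]\le Ce^{-cu^2m}$ for all $m$ and $0<u\le1$.*

*(c) In the Gaussian linear model, the same estimator has risk at most $N+\kappa$, conditionally on the design, for every $m$, every full-rank design, and every $\beta\in\mathbb R^N$.*

Consider any competing method with bounded worst-case risk. At the same budget, SDA has a limiting misidentification probability that is no larger, at almost every parameter of every structure. In particular, there is no trade-off between identifying one structure and identifying another. The optimum also does not depend on the link function or the feature distribution.

## 4. Benefits of SDA

### 4.1. Size of the Optimal Probability

**Proposition 2.** *(a) For $q\ge1$ and $\kappa\ge0$, we have $T^*(q,\kappa)\ge 2q+\kappa-4$ and*
$$T^*(q,\kappa)=2q+\kappa+\sqrt{(6q+4\kappa)\log(q+\kappa)}+O(\sqrt{q+\kappa}),$$
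*where the implied constant is absolute.*

*(b) As $q\to\infty$,*
$$\log p^*(q,0)=-\tfrac{1-\log2}{2}\,q-\sqrt{\tfrac38\,q\log q}+O(\sqrt q).$$
*For fixed $q\ge1$, as $\kappa\to\infty$,*
$$\log p^*(q,\kappa)=-\tfrac\kappa2-\sqrt{\kappa\log\kappa}+O(\sqrt\kappa).$$

Letting $\kappa\to\infty$ recovers the vanishing error that Cohen et al. (2022) obtain as $\alpha\downarrow0$. With many items, however, a zero budget is already enough to make the error very small. One aggregate-level feature across 101 items saves $q=100$ parameters, and a Chernoff bound gives $p^*(100,0)\le\bar F_{100}(196)<10^{-6}$.

### 4.2. Finite-Sample Performance

We next give explicit inputs. Call $S$ eligible if $q=q(S)\ge1$ and $T=2q+\kappa-5\ge1$. Take $\rho_q(r)=(r-T/r)_+$, and set
$$\nu_S=\min\Big\{\min_{e\text{ tied}}(\tau-t_e),\ \min_{e\text{ untied}}(t_e-\tau)\Big\},\qquad z_S=\max\{r_S,\sqrt T\}.$$
With $\Lambda=2\log(1+TN^3)$, define the angle by
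$$y_S=\min\Big\{\Lambda,\ \frac T{14}\log\Big(1+\frac{(\nu_S)_+}{z_S}\Big)\Big\},\qquad\tan\vartheta_S=\frac{e^{y_S}-1}{e^{\Lambda-y_S}-1}.$$
The tests propose at most one structure, and $h$ has fewer than $N^6$ terms. This version therefore uses polynomially many elementary real operations.

**Proposition 3.** *Consider the Gaussian linear model with known variance, any fixed full-rank design, and the inputs above.*

*(a) For every $\tau>0$ and $\beta\in\mathbb R^N$, we have $R_m(\hat\beta,\beta)\le N+\kappa$.*

*(b) Suppose that $S=S(\beta)$ is eligible and that $t_e(\theta)\ge2\tau$ for each untied pair. Suppose also that $\tau\ge w:=\sqrt T\,[(1+TN^3)^{28/T}-1]$. Then $\hat\beta$ equals the least-squares estimator on $V_S$, and $S(\hat\beta)=S$, except with probability at most*
$$\bar F_q(2q+\kappa-5)+\tfrac12dn^2e^{-(\tau-w)^2/2}.$$

If $T\ge\log^2N$, then $w=O(1)$, and the second term is below $\epsilon\in(0,1/2)$ for some $\tau=O(\sqrt{\log(N/\epsilon)})$. Suppose that the standard errors are $O(m^{-1/2})$ and that unequal coefficients of a feature differ by at least $\Delta$. The gap condition then holds once $m$ is a large enough multiple of $\Delta^{-2}\log(N/\epsilon)$.

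## 5. Conclusion

We have determined the optimal limiting misidentification probability under a worst-case risk budget. When the true structure saves many parameters, very reliable identification and nearly oracle risk require no loss in the worst case.

The exactly optimal rules are not in closed form, and Proposition 1 gives no rate of convergence in $m$ for (2). Outside the Gaussian linear model, the risk guarantee is asymptotic. Throughout, it concerns the total risk rather than the risk of each item.

## Appendix A: Standard Facts

**Generalized linear models.** Under Assumption 1, we always have $A\preceq CmI$. Outside an event of probability $Ce^{-cm}$, the empirical second-moment matrices are at least half their means. In that case $A\succeq cmI$, and the log-likelihood is $cm$-strongly concave on the optimization domain. Hence $|\hat b-\beta|$ is at most $C/m$ times the norm of the score at $\beta$.

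The score is a sum of independent centered vectors with uniformly bounded exponential moments. The Bernstein and Rosenthal inequalities, a Taylor expansion, and Lindeberg's theorem give the following facts for $\xi_m=A^{1/2}(\hat b-\beta)$.

- Uniformly over $\Theta$, $\mathbb E|\xi_m|^4\le C$ and $\mathbb P[|\hat b-\beta|>u]\le Ce^{-cu^2m}$ for $0<u\le1$.
- Along any parameter sequence $\beta^{(m)}\to\beta^0$ from $\Theta$, $A/m$ converges in probability to the Fisher information $\mathcal I(\beta^0)\succ0$, and $\xi_m\Rightarrow\mathcal N(0,I_N)$.

The model is also locally asymptotically normal (van der Vaart 1998, Chapter 7).

**Stein's identity.** If $x\sim\mathcal N(\theta,I_k)$ and $g$ is bounded and Lipschitz, then (Stein 1981)
$$\mathbb E|x+g(x)-\theta|^2=k+\mathbb E\,Q(g),\qquad Q(g):=2\operatorname{div}g+|g|^2.\tag{4}$$
For $g=-\psi(u)x/u$ on $\mathbb R^q$, with $u=|x|^2$, differentiation gives
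$$Q(g)=\psi(\psi-2q+4)/u-4\psi'.\tag{5}$$

## Appendix B: Three Auxiliary Results

The first lemma is a complete class argument.

**Lemma 1.** *Let $x\sim\mathcal N(\theta,I_q)$.*

*(a) Let $B$ be continuous and let $\epsilon_k\to0$. Suppose that randomized estimators $\delta_k$ have risk at most $B(|\theta|)+\epsilon_k$ for all $\theta$, and that $\mathbb P_0[\delta_k\ne0]\le p+\epsilon_k$. Then some monotone rule $\delta$ has risk at most $B(|\theta|)$ and satisfies $\mathbb P_0[\delta\ne0]\le p$.*

*(b) A monotone rule with risk at most $s$, where $s\ge q$, satisfies $|\rho(r)-r|\le\sqrt{8s}$ for all $r$. In particular, its threshold is at most $8s$.*

*Proof.* **Part (a).** Let $u_1=0,u_2,\dots$ be distinct and dense in $[0,\infty)$, and let $U_j$ be uniform on the sphere of radius $u_j$. Set
$$f_0(\delta)=\mathbb P_0[\delta\ne0]-p,\qquad f_j(\delta)=\int\mathbb E_0\big[e^{\theta'x-|\theta|^2/2}|\delta-\theta|^2\big]\,dU_j(\theta)-B(u_j).$$
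Identify a randomized estimator with the joint law of $(x,\delta)$ under $\theta=0$. Each $f_j$ is affine and weakly lower semicontinuous in this law.

For $k\ge2$, the sublevel sets of $\sum_{j=0}^ke^{kf_j}$ are tight, because $f_1$ controls $\mathbb E_0|\delta|^2$. This sum therefore has a minimizer $\delta^\circ_k$. Comparison with $\delta_k$ gives
$$f_j(\delta_k^\circ)\le\epsilon_k+k^{-1}\log(k+1),\qquad 0\le j\le k.\tag{6}$$

Differentiating along mixtures shows that $\delta_k^\circ$ also minimizes $\sum_j\lambda_jf_j$, where $\lambda_j=e^{kf_j(\delta_k^\circ)}>0$. Let $L(x)=\sum_{j=1}^k\lambda_j\int e^{\theta'x-|\theta|^2/2}dU_j$. Up to a constant, this objective equals
$$\mathbb E_0\big[\lambda_0\mathbf 1\{\delta\ne0\}+L(x)\,|\delta-\nabla\log L(x)|^2\big].$$
The function $L$ is radial and strictly log-convex. Hence $\nabla\log L$ points outward, and both $|\nabla\log L|$ and $L|\nabla\log L|^2$ increase strictly with $|x|$. Pointwise minimization yields, almost surely,
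$$\delta_k^\circ=\nabla\log L\cdot\mathbf 1\{L|\nabla\log L|^2>\lambda_0\}.$$
This is a monotone rule.

By Helly's theorem, a subsequence of these rules converges pointwise to a nondecreasing profile $\rho$ with values in $[0,\infty]$. Fatou's lemma and (6) give the probability bound, as well as the risk bound at every radius $u_j$. In particular, $\rho$ is finite. Risk is lower semicontinuous in $\theta$, again by Fatou's lemma, so the risk bound holds at all radii.

**Part (b).** Fix $\theta$ with $|\theta|=u$. By Markov's inequality, the events $|x-\theta|^2\le2s$ and $|\delta-\theta|^2\le2s$ each have probability above $1/2$. Hence there is an $r'$ with $|r'-u|\le\sqrt{2s}$ and $|\rho(r')-u|\le\sqrt{2s}$.

Taking $u=r+\sqrt{2s}$ gives $\rho(r)\le\rho(r')\le r+\sqrt{8s}$. Taking $u=r-\sqrt{2s}$ gives the lower bound, which is trivial when this value of $u$ is negative. □

**Lemma 2.** *Let $g_0=\nabla\log h$. Then $g_0$ is Lipschitz, $|g_0|\le1/4$, and $Q(g_0)\le-|g_0|^2$. For each $S$ with $q(S)\ge3$,*
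$$Q(g_0)\le-|g_0|^2-\frac{2}{N^6(1+r_S^2)}.$$

*Proof.* Each summand $f=(1+r^2)^{-1/4}$ of $h$ depends on three orthonormal coordinates. It satisfies $|\nabla f|/f=r/(2+2r^2)\le1/4$, its Hessian divided by $f$ is bounded, and
$$\Delta f=-\tfrac32(1+r^2)^{-5/4}+\tfrac54r^2(1+r^2)^{-9/4}\le-\tfrac14f^5.$$
Since $Q(g_0)=2\Delta h/h-|g_0|^2$, the first three claims follow.

A structure with $q=3$ is generated by three pairs, so $h$ has at most $(dn^2/2)^3\le N^6/4$ summands. Thus $2\Delta h/h\le-2N^{-6}f_{\max}^4$, where $f_{\max}$ is the largest summand. Splitting blocks of $S$ produces a structure $S'$ with $q(S')=3$ and $r_{S'}\le r_S$. Hence $f_{\max}^4\ge(1+r_S^2)^{-1}$. □

The last lemma is modeled on the IMS localization formula for Schrödinger operators (Cycon et al. 1987, Chapter 3). It lets us replace data-dependent weights by their values at the true parameter at a second-order cost, even if the estimators being combined are discontinuous.

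**Lemma 3.** *For unit vectors $a,\tilde a\in\mathbb R^J$ and any vectors $y_1,\dots,y_J$,*
$$\Big|\sum_ja_j^2y_j\Big|^2\le\sum_j\tilde a_j^2|y_j|^2+4|a-\tilde a|^2\max_j|y_j|^2.$$

*Proof.* Let $\bar y=\sum_ja_j^2y_j$ and $\omega=\tilde a-a$. Using $\sum_ja_j^2(|y_j|^2-|\bar y|^2)=\sum_ja_j^2|y_j-\bar y|^2$ and completing the square, we obtain
$$\sum_j\tilde a_j^2|y_j|^2-|\bar y|^2=\sum_j\big|a_j(y_j-\bar y)+\omega_j(y_j+\bar y)\big|^2-2\sum_j\omega_j^2\,\bar y'(y_j+\bar y).$$
The claim follows because $|\bar y|\le\max_j|y_j|$. □

## Appendix C: Proofs of Statements

### Proof of Proposition 1

**Part (a).** We may assume that $q=q(S)\ge1$. Let $f_m(\beta)=\mathbb P_\beta[\hat\beta\notin V_S]$, extended by one outside $\Theta$. Suppose that, for some $p<p^*(q,\kappa)$, the set
$$E=\{\beta\in V_S\cap\Theta:\ \limsup_mf_m(\beta)\le p\}$$
has positive measure in $V_S$. We derive a contradiction.

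• *Step 1. The error bound extends to local shifts within $V_S$.*

We use the averaging device of Bahadur (1964). For $v\in V_S$,
$$\int_E\big(f_m(\beta+v/\sqrt m)-p\big)_+d\beta\le\int_E(f_m-p)_+\,d\beta+\operatorname{Leb}\big((E+v/\sqrt m)\setminus E\big)\to0.$$
By a diagonal argument, there are a subsequence and a point $\beta\in E$ such that $\limsup f_m(\beta+v/\sqrt m)\le p$ for all $v$ in a countable dense subset of $V_S$.

• *Step 2. Passage to the Gaussian limit.*

Write $\mathcal I=\mathcal I(\beta)$ and $W=\mathcal I^{1/2}V_S$. Safety implies that $D_m=(m\mathcal I)^{1/2}(\hat\beta-\beta)$ is tight under $\beta$. Along a further subsequence, it converges jointly with the normalized score. By local asymptotic normality and Le Cam's third lemma, there is a randomized estimator $D$, based on $x\sim\mathcal N(\theta,I_N)$, such that $D_m\Rightarrow D$ under $\beta+(m\mathcal I)^{-1/2}\theta$ for every $\theta$.

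The portmanteau theorem gives $\mathbb E_\theta|D-\theta|^2\le N+\kappa$ for all $\theta$. It also gives $\mathbb P_\theta[D\notin W]\le p$ on a dense subset of $W$. The latter bound extends to all of $W$ by continuity in total variation.

• *Step 3. Reduction to problem (1).*

Let $P$ project onto $W$, and draw $P\theta$ from $\mathcal N(0,kP)$. For each value of $(I-P)\theta$, the normal Bayes risk gives
$$\mathbb E|P(D-\theta)|^2\ge(N-q)k/(k+1).$$
The vector $Px$ is independent of $(I-P)x$, and its law does not involve $(I-P)\theta$. Thus $(I-P)D$ is a randomized estimator in a $q$-dimensional problem. Its risk is at most $q+\kappa+(N-q)/(k+1)$, and at the origin it is nonzero with probability at most $p$. Letting $k\to\infty$ in Lemma 1(a) yields $p^*(q,\kappa)\le p$, a contradiction.

**Parts (b) and (c).** Call $S$ eligible if $q(S)\ge3$, or if $q(S)\ge1$ and $\kappa>0$. For $q\in\{1,2\}$, the estimator $x$ is admissible (Stein 1956). By strict convexity, it is then the only estimator with risk at most $q$, so $p^*(q,0)=1$. If no structure is eligible, SDA equals $\hat b$ and all claims follow. We assume otherwise.

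• *Step 1. Choice of inputs.*

Fix $\epsilon\in(0,1)$. For each eligible value of $q$, randomize between an optimal rule for (1), with probability $1-\epsilon$, and a second rule. If $\kappa>0$, the second rule is $x$. If $\kappa=0$, it is the James–Stein estimator, whose risk is at most $q-(q-2)^2/(q+|\theta|^2)$.

Lemma 1(a) then gives a monotone rule $\rho_q$ with risk at most $q+\kappa-c_1(1+|\theta|)^{-2}$, where $c_1>0$ depends only on $(\epsilon,N,\kappa)$. Its threshold $T_{q,\epsilon}$ satisfies
$$p^*(q,\kappa)\le\bar F_q(T_{q,\epsilon})\le p^*(q,\kappa)+\epsilon.\tag{7}$$

For $\tau>1$, let $\mu_S$ be the minimum of $t_e$ over the pairs not tied by $S$, with $\min\emptyset=\infty$. Define
$$v_S=\frac{\min\{\tau,\ \mu_S-2\tau\}}{1+r_S},\qquad O_S=\{v_S>1\}.$$
Set $\vartheta_S=\frac\pi2\min\{1,\ 2\log v_S/\log\tau\}$ on $O_S$, and $\vartheta_S=0$ elsewhere.

On $O_S$, tied pairs have $t_e\le r_S<\tau-1$, and untied pairs have $t_e>2\tau$. Hence Algorithm 1 proposes $S$ there, and distinct sets $O_S$ are at distance at least $\tau$. By Lemmas 1(b) and 2, each of $\delta_0(x)$, $\delta_S(x)$, and $\delta(x)$ lies within $K=\sqrt{8(N+\kappa)}$ of $x$.

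• *Step 2. There is a $\tau_0(\epsilon,N,\kappa)$ such that, for $\tau\ge\tau_0$, any fixed $A\succ0$, and $x\sim\mathcal N(\theta,I_N)$, the risk of $\delta$ is at most $N+\kappa$.*

Define
$$z(x)=\inf\{1+r_S(\tilde x)+|x-\tilde x|:\ S\text{ eligible},\ \tilde x\in O_S\}.$$
This function is 1-Lipschitz and is at least $1+\min_Sr_S$, where the minimum is over eligible structures. On $O_S$ it equals $1+r_S$, because the other sets are at distance at least $\tau>1+r_S$.

If $\theta\in O_S$, the risk of $\delta_S$ is therefore at most $N+\kappa-c_1z(\theta)^{-2}$. The risk of $\delta_0$ is at most $N+\kappa-c_2z(\theta)^{-2}$ at every $\theta$. For $\kappa>0$, this holds with $c_2=\kappa$. For $\kappa=0$, equation (4), Lemma 2, and Jensen's inequality bound that risk by
$$N-\frac{2}{N^6(1+N+r_S(\theta)^2)}$$
for each eligible $S$, so we can take $c_2=2N^{-6}/(N+1)$.

Let $a(x)$ be the unit vector with entries $a_S=\sin\vartheta_S$ and $a_0=\cos\sum_S\vartheta_S$. On $O_S$, the numerator of $v_S$ exceeds $1+r_S$, so $\log v_S$ has local Lipschitz constant at most $2/(1+r_S)$. It follows that $a$ has local Lipschitz constant at most $2\pi/(z\log\tau)$ everywhere.

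Let $\xi=x-\theta$. Since $z\ge1$, we have $z(\theta)\le(1+|\xi|)\,z(\theta+t\xi)$ for $0\le t\le1$. Integrating along this segment gives
$$|a(x)-a(\theta)|\le\frac{2\pi|\xi|(1+|\xi|)}{z(\theta)\log\tau}.$$
Apply Lemma 3 with $a=a(x)$, $\tilde a=a(\theta)$, and $y_j=\delta_j(x)-\theta$. Taking expectations, we obtain
$$\mathbb E|\delta-\theta|^2\le N+\kappa-\frac{\min\{c_1,c_2\}}{z(\theta)^2}+\frac{16\pi^2\,\mathbb E\big[|\xi|^2(1+|\xi|)^2(|\xi|+K)^2\big]}{z(\theta)^2\log^2\tau}.$$
For large $\tau$, the last term is smaller than the preceding one in absolute value, uniformly in $\theta$ and $A$. We use only $\tau\ge\tau_0$ below, so this proves Part (c).

• *Step 3. For fixed $\epsilon$ and $\tau\ge\tau_0$, SDA is $\kappa$-safe under Assumption 1.*

Take any sequence $\beta^{(m)}$ in $\Theta$. Passing to a subsequence, assume that $\beta^{(m)}\to\beta^0$ and that each $\sqrt m(\beta^{(m)}_{i,l}-\beta^{(m)}_{i',l})$ converges in $[-\infty,\infty]$. By Appendix A and Skorokhod's representation, we may assume that $(A/m,\xi_m)\to(\mathcal I(\beta^0),\xi)$ almost surely, with $\xi$ standard normal.

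We compare SDA on the input $(\hat b,A)$ with SDA on the Gaussian input $(\beta^{(m)}+A_0^{-1/2}\xi,\ A_0)$, where $A_0=m\mathcal I(\beta^0)$. Each $t_e$ and each $r_S$ has the same limit in $[0,\infty]$ for the two inputs. Hence so does each angle.

If $r_S\to\infty$, the angle $\vartheta_S$ is eventually zero. Otherwise, $x-P_Sx$ has a common limit, which is a shifted standard normal vector in $q(S)$ dimensions. Its norm is almost surely positive and a continuity point of the monotone function $\rho_{q(S)}$. Thus $\delta_S(x)-x$ has a common limit.

The same is true of $\nabla\log h$. If some summand of $h$ has a positive limit, this follows by continuity. If none does, the logarithmic gradient of every summand tends to zero, and so does their weighted average $\nabla\log h$.

The corrections $\delta(x)-x$ therefore have the same almost-sure limit. They are bounded by $K$, and $\mathbb E|\xi_m|^4\le C$, so the difference between the two risks tends to zero. Step 2 bounds the Gaussian risk by $N+\kappa$.

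• *Step 4. A diagonal sequence satisfies (2) and (3).*

For $\epsilon=1/k$, take $\tau_k\ge\max\{\tau_0,k+1\}$. By Step 3, we can choose increasing integers $m_k\ge\tau_k^4$ such that the worst-case risk is at most $N+\kappa+1/k$ for $m\ge m_k$. Use the $k$th inputs for $m_k\le m<m_{k+1}$, and the first inputs for $m<m_1$. This sequence is $\kappa$-safe, with $\epsilon\to0$, $\tau\to\infty$, and eventually $\tau\le m^{1/4}$.

Exponential concentration follows from $|A^{1/2}(\hat\beta-\hat b)|\le K$ and Appendix A. In particular, $\hat\beta$ has no false ties with probability tending to one.

Fix $\beta$, and let $S=S(\beta)$. If $q=0$, all angles vanish with probability tending to one, and $\nabla\log h\to0$ in probability. This gives (2) and (3). If $q\ge1$ and $S$ is ineligible, then $p^*=1$, so (2) is trivial and (3) follows from safety.

Now let $S$ be eligible. Then $r_S^2\Rightarrow\chi_q^2$, and $\mu_S\ge c\sqrt m$ with probability tending to one, for some $c>0$ depending on $\beta$. Hence $v_S\ge\sqrt\tau$, and so $\delta=\delta_S$, with probability tending to one. On this event, $r_S^2<T_{q,\epsilon}$ implies $\hat\beta\in V_S$. By (7), $T_{q,\epsilon}\to T^*=T^*(q,\kappa)$, which proves (2).

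On the same event, the loss equals $|P_S\xi_m|^2+\rho_q(r_S)^2$. With $s=q+\kappa$, Lemma 1(b) gives $\rho_q(r)^2\le(2r^2+16s)\mathbf 1\{r^2\ge T_{q,\epsilon}\}$. By uniform integrability,
$$\limsup_mR_m(\hat\beta,\beta)\le N-q+\mathbb E\big[(2\chi_q^2+16s)\mathbf 1\{\chi^2_q\ge T^*\}\big].$$
If $f_q$ is the $\chi_q^2$ density, integration by parts gives
$$\mathbb E[\chi_q^2\mathbf 1\{\chi_q^2\ge T\}]=q\bar F_q(T)+2Tf_q(T)\le(q+T+1)\bar F_q(T).$$
Here we used $2f_q\le\bar F_q$ for $q\ge2$, and the Mills ratio bound for $q=1$. Since $q+T^*+1\le10s$, inequality (3) follows. □

### Proof of Proposition 2

**Part (a).** If $T=2q+\kappa-4>0$, taking $\psi(u)=\min\{u,T\}$ in (5) gives $Q\le\kappa$. This proves the first claim.

Let $s=q+\kappa$. Since $0\le T^*\le8s$, it suffices to prove the expansion for large $s$. We write $\mathbb P_t$ for the law of $u=|x|^2$ when $|\theta|^2=t$.

• *Step 1. Upper bound.*

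The optimal rule incurs the loss $t$ when $u<T^*$, so $t\,\mathbb P_t[u<T^*]\le s$. At $t=s+\sqrt s$, this gives $\mathbb P_t[u\ge T^*]\ge1/(1+\sqrt s)$. Lemma 8.1 of Birgé (2001) states that, for $y>0$,
$$\mathbb P_t\big[u\ge q+t+2\sqrt{(q+2t)y}+2y\big]\le e^{-y}.$$
Taking $y=\log(2+\sqrt s)$ yields
$$T^*\le q+s+\sqrt{(2q+4s)\log s}+O(\sqrt s).$$
This is the required bound, because $2q+4s=6q+4\kappa$.

• *Step 2. Lower bound.*

Set
$$t_0=s-13\sqrt s,\qquad\sigma^2=2q+4t_0,\qquad\zeta=\sqrt{\log s}-1,$$
$$T_1=q+t_0+\sigma\zeta,\qquad T=T_1-\sqrt s.$$
Then $T$ has the claimed expansion, and $q+s\le T\le T_1\le3s$ for large $s$.

Let $\psi(u)=u$ for $u\le T$ and $\psi(u)=(q-2)_+$ for $u\ge T_1$, with linear interpolation in between. The rule $(1-\psi(u)/u)x$ vanishes for $u\le T$. By (4), it suffices to show that $\mathbb E_t[Q-\kappa]\le0$ for all $t$.

Equation (5) gives:

- $Q=u-2q$ on $[0,T)$;
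- $Q\le u-2q+4+12\sqrt s$ on $(T,T_1)$;
- $Q=-(q-2)_+^2/u$ on $(T_1,\infty)$.

Consequently, $Q-\kappa\le u-q-t_0$ almost everywhere. Since $\mathbb E_tu=q+t$, this settles the case $t\le t_0$.

For $t\ge t_0$, note that $\kappa+(q-2)_+^2/(4s)\ge s/20$ for large $s$. Hence
$$Q-\kappa\le G(u):=\sigma\zeta\,\mathbf 1\{u\le T_1\}-\tfrac s{20}\mathbf 1\{T_1<u\le4s\}.$$
The likelihood ratio $\ell_t=d\mathbb P_t/d\mathbb P_{t_0}$ of noncentral chi-square laws is nondecreasing in $u$ (Karlin 1968). Since $G$ is positive up to $T_1$ and nonpositive afterward, $\mathbb E_tG\le\ell_t(T_1)\,\mathbb E_{t_0}G$.

It remains to show that $\mathbb E_{t_0}G\le0$. By infinite divisibility, $u$ is under $\mathbb P_{t_0}$ a sum of $k=\lceil s\rceil$ i.i.d. noncentral chi-square variables. Each has $q/k\le1$ degrees of freedom and noncentrality $t_0/k\in[1/2,1]$, so its variance is bounded below and its third moment is bounded above. The Berry–Esseen and Chebyshev inequalities give
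$$\mathbb P_{t_0}[T_1<u\le4s]\ge1-\Phi(\zeta)-O(s^{-1/2})\ge\frac{c\,e^{\sqrt{\log s}}}{\sqrt{s\log s}},$$
where $\Phi$ is the standard normal distribution function. For large $s$, this exceeds $20\sigma\zeta/s=O(\sqrt{(\log s)/s})$. Therefore $\mathbb E_{t_0}G\le0$, and $T^*\ge T$.

**Part (b).** For $T\ge\max\{q,2\}$,
$$\log\bar F_q(T)=-\tfrac12\big[T-q-q\log(T/q)\big]+O(\log T).$$
The upper estimate is Chernoff's bound. The lower estimate follows by integrating the density over $[T,T+1]$ and applying Stirling's formula.

For $T=2q+y$ with $y=\sqrt{6q\log q}+O(\sqrt q)$, the right side equals $-\frac{1-\log2}2q-\frac y4+O(\log q)$. For fixed $q$, it equals $-T/2+O(\log T)$. Substituting Part (a) proves both expansions. □

### Proof of Proposition 3

**Part (a).** The sets $\{\nu_S>0\}$ are disjoint, and $\vartheta_S$ vanishes outside the corresponding set. The correction $g=\delta-x$ is bounded and Lipschitz, and it equals $g_0$ outside these sets. By (4) and Lemma 2, it suffices to prove $Q(g)\le\kappa$ almost everywhere on $\{\nu_S>0\}$ for each eligible $S$.

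We drop the subscript from $r,z,y,\nu$, and $\vartheta$. Let $\eta=\sin^2\vartheta$, $g_S=\delta_S-x$, and $D=g_S-g_0$.

• *Step 1. The risk saving.*

Direct expansion gives
$$Q(g)=\eta Q(g_S)+(1-\eta)Q(g_0)-\eta(1-\eta)|D|^2+2\nabla\eta'D.$$
The last term is at most $\frac12\eta(1-\eta)|D|^2+8|\nabla\vartheta|^2$.

By (5), $Q(g_S)-\kappa$ equals $r^2-T-5$ for $r^2<T$, and it equals $T(\kappa-1)/r^2-\kappa$ for $r^2>T$. Hence
$$Q(g_S)-\kappa\le-(T-r^2)_+-z^{-2}.$$
We also have
$$Q(g_0)-\kappa\le-|g_0|^2-N^{-6}z^{-2}.$$
For $q\ge3$, this follows from Lemma 2 and $1+r^2\le2z^2$. For $q\le2$, it holds because eligibility forces $\kappa\ge2$.

Finally, $|g_0|^2+\frac12|D|^2\ge\frac13|g_S|^2$ and $(T-r^2)_++|g_S|^2=T^2/z^2$. Combining these facts, we obtain
$$Q(g)-\kappa\le8|\nabla\vartheta|^2-\frac{\eta(1-\eta)T^2}{3z^2}-\frac1{N^6z^2}.\tag{8}$$

• *Step 2. The cost of the transition.*

Since $\nu$ and $z$ are 1-Lipschitz, $|\nabla\log(1+\nu/z)|\le1/z$. Hence $|\nabla y|\le T/(14z)$. Let $a=e^y-1$ and $b=e^{\Lambda-y}-1$. Then $a+b\ge2TN^3$, and
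$$\frac{d\vartheta}{dy}=\frac{2ab+a+b}{a^2+b^2}\le2\sqrt{\eta(1-\eta)}+\frac1{TN^3}.$$
It follows that
$$8|\nabla\vartheta|^2\le\frac{64}{196}\cdot\frac{\eta(1-\eta)T^2}{z^2}+\frac{16}{196}\cdot\frac1{N^6z^2}.$$
Since $64/196<1/3$, the right side of (8) is negative.

**Part (b).** There are at most $dn^2/2$ pairs, and each $t_e(x-\theta)$ is the absolute value of a standard normal variable. Also, $r_S^2\sim\chi_q^2$. Except with the stated probability, we therefore have $r_S^2\le T$ and $t_e(x-\theta)\le\tau-w$ for all $e$.

On this event, the gap condition gives $\nu_S\ge w$, and $z_S=\sqrt T$. By the definition of $w$, we have $y_S=\Lambda$, so $\vartheta_S=\pi/2$ and $\delta(x)=P_Sx$. Thus $\hat\beta$ is the least-squares estimator on $V_S$. That estimator has a nondegenerate normal law on $V_S$, so its structure is almost surely $S$. □

## References

Bahadur RR (1964) On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* 35.

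Baranchik AJ (1970) A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* 41.

Bhagwat P, Strawderman WE, George EI (2026) Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Bickel PJ (1984) Parametric robustness: Small biases can be worthwhile. *Ann. Statist.* 12.

Birgé L (2001) An alternative point of view on Lepski's method. *State of the Art in Probability and Statistics* (IMS).

Cohen MC, Zhang R, Jiao K (2022) Data aggregation and demand prediction. *Oper. Res.* 70.

Cycon HL, Froese RG, Kirsch W, Simon B (1987) *Schrödinger Operators* (Springer).

Duan Y, Wang K (2023) Adaptive and robust multi-task learning. *Ann. Statist.* 51.

George EI (1986) Minimax multiple shrinkage estimation. *Ann. Statist.* 14.

Hodges JL, Lehmann EL (1952) The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23.

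Karlin S (1968) *Total Positivity* (Stanford University Press).

Ke Y, Li J, Zhang W (2016) Structure identification in panel data analysis. *Ann. Statist.* 44.

Ke ZT, Fan J, Wu Y (2015) Homogeneity pursuit. *J. Amer. Statist. Assoc.* 110.

Kim SJ (2026) Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126.

Leeb H, Pötscher BM (2008) Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.

Li X, Li Z (2026) Multitask regression with pairwise fusion. arXiv:2609.27280.

Maruyama Y (2014) $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

Sclove SL, Morris C, Radhakrishnan R (1972) Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* 43.

Stein C (1956) Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Sympos. Math. Statist. Probab.* 1.

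Stein C (1981) Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Tang L, Song PXK (2016) Fused lasso approach in regression coefficients clustering. *J. Machine Learn. Res.* 17.

van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press).

Wang W, Su L (2021) Identifying latent group structures in nonlinear panels. *J. Econometrics* 220.

Yang Y (2005) Can the strengths of AIC and BIC be shared? *Biometrika* 92.

Zhou HH, Hwang JTG (2005) Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* 33.
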